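\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}[corollary]{Definition}
\newtheorem{example}[corollary]{Example}
\newtheorem{lemma}[corollary]{Lemma}
\newtheorem{theorem}[corollary]{Theorem}

\newcommand{\qed}{\rule{.07in}{.1in}}
\newenvironment{proof}{\vspace{1ex}\noindent\textbf{Proof}\hspace{0.5em}}{\hfill\qed\vspace{1ex}}

\title{A Short Proof of the Pseudocodeword-Free Criterion for Codes with Cycle-Free Tanner Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $H$ be a parity-check matrix, without rows of weight one, of a binary code that has a cycle-free Tanner graph. A criterion of Kositwattanarerk says that all graph cover pseudocodewords of $H$ are sums of codewords if and only if some of the rows of $H$ form a cycle-free representation of the code. We give a short, self-contained proof by basis exchange. We also show that the condition on row weights cannot be omitted, and that an arbitrary parity-check matrix of such a code reduces to one that meets it.
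\end{abstract}

\section{Introduction}

Iterative decoders and linear programming decoders work on a parity-check matrix, and two matrices for the same code may perform very differently. Much of the difference is explained by the pseudocodewords, which come from codewords on finite covers of the Tanner graph \cite{FWK,KS,KLVW}. Every sum of codewords is a pseudocodeword, and a matrix that has no others is called geometrically perfect.

Matrices with a cycle-free Tanner graph are geometrically perfect, and they remain so when redundant rows are added. Kositwattanarerk \cite[Theorem 3.5]{K} showed that, checks of degree one aside, a code with a cycle-free representation has no other geometrically perfect matrices. That proof, the only earlier one we know of, has three stages. An analysis of the leaves of subtrees bounds the weight of a sum of rows of a cycle-free matrix \cite[Lemma 3.3 and Proposition 3.4]{K}. This bound and a simultaneous replacement of rows are used to single out a ``pivotal'' row. Finally, a vector with two values is built on the components around the pivotal row and is tested against each type of check node.

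We keep the two-valued vector of \cite{K} and the idea of deleting a check node, but we need neither of the first two stages. The vector is used once, to prove a lemma that makes no mention of trees. This lemma lets us exchange \textit{any} row of a cycle-free representation for a row of the given matrix, in the manner of the Steinitz exchange lemma. The only property of a forest that the exchange uses is that the neighbors of a deleted node fall into different components. Exchanging one row at a time also avoids a gap in the simultaneous replacement of \cite{K}; see Example \ref{ex:exchange}.

Checks of degree one are not mentioned in the statement of \cite[Theorem 3.5]{K}, but its proof begins by assuming that the cycle-free representation has none. Some such convention is necessary, as Example \ref{ex:one} shows. We make the weaker assumption that the given matrix has no row of weight one, and then deduce a criterion for all parity-check matrices of the code.

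Section 2 fixes the notation and recalls how to construct a pseudocodeword. Section 3 proves the criterion, which is Theorem \ref{th:main}, and Section 4 contains the two examples. No proof below depends on a cited result.

\section{Preliminaries}

We identify a vector of $\mathbb{F}_2^n$ with its support, a subset of the set of \textit{bits} $\{1,\ldots,n\}$, and write $w(f)$ for the weight of $f$. We say that $f$ \textit{meets $B$ once} if $f\cap B$ has exactly one element. A binary matrix $H$ \textit{represents} the code $C$ if $C$ is its null space, or equivalently if its rows span the dual code $C^\perp$.

\begin{definition}
The Tanner graph $T(H)$ has a node for each bit and a check node for each row, and each row is joined to the bits that it contains. The matrix $H$ is cycle-free if $T(H)$ is a forest. An $m$-cover of $T(H)$ is obtained by replacing each node with $m$ copies and each edge with a perfect matching between the copies of its ends.
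\end{definition}

\begin{definition}
Label the copies of the bits in an $m$-cover with $0$ and $1$. The labeling is valid if each copy of a check node has an even number of neighbors labeled $1$. In this case $\mathbf{p}=(p_1,\ldots,p_n)$, where $p_i$ counts the copies of bit $i$ labeled $1$, is a pseudocodeword of $H$.
\end{definition}

A \textit{sum of codewords} always means a sum in $\mathbb{Z}^n$, with repetitions allowed, whereas words of $C^\perp$ are added over $\mathbb{F}_2$. Writing codewords on disjoint copies of $T(H)$ shows that each sum of codewords is a pseudocodeword.

\begin{definition}
The matrix $H$ is geometrically perfect if each of its pseudocodewords is a sum of codewords.
\end{definition}

We need one half of the characterization of pseudocodewords by Koetter, Li, Vontobel, and Walker. For completeness we prove it, using a standard pairing trick.

\begin{lemma}\cite[Theorem 4.4]{KLVW}\label{lem:cover}
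Let $\mathbf{p}$ be a vector of nonnegative even integers. If $p_i\leq\sum_{l\in h\setminus\{i\}}p_l$ for every row $h$ of $H$ and every $i\in h$, then $\mathbf{p}$ is a pseudocodeword of $H$.
\end{lemma}

\begin{proof}
Take $m>\sum_i p_i$ copies of each node, and give the label 1 to exactly $p_i$ copies of bit $i$. For a row $h$, put $2s=\sum_{l\in h}p_l$ and list the $2s$ copies labeled 1 of its bits, keeping the copies of each bit together. For $1\leq t\leq s$, join entries $t$ and $t+s$ of the list to the $t^{\mathrm{th}}$ copy of $h$. These two entries belong to different bits, because no bit fills more than $s$ places. So for each $i\in h$ we have a partial matching between the copies of $i$ and those of $h$, and it uses every copy labeled 1. Complete these matchings arbitrarily. Each copy of a check node then has zero or two neighbors labeled 1.
\end{proof}

\section{Pseudocodeword-Free Representations by Row Exchange}

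Our lemma does not require the code to have a cycle-free representation. It is a weighted form of the familiar fact that a stopping set, that is, a set of bits that no row meets once, is the support of a pseudocodeword \cite{FWK,KS}. The vector $\mathbf{p}$ in its proof is the one used in \cite{K}, with an arbitrary set in place of a subtree.

\begin{lemma}\label{lem:row}
Let $H$ be a geometrically perfect representation of $C$ with no row of weight one. If $f\in C^\perp$ meets a set of bits $B$ once, then some row $h$ of $H$ with $w(h)\leq w(f)$ meets $B$ once. In particular, $C^\perp$ has no word of weight one.
\end{lemma}

\begin{proof}
Let $d=w(f)$ and $f\cap B=\{a\}$, and let $\mathbf{p}$ equal $2d$ on $B$ and $2$ elsewhere. The inequality $c_a\leq\sum_{l\in f\setminus\{a\}}c_l$ holds for every codeword $\mathbf{c}$, and hence for every sum of codewords. It fails for $\mathbf{p}$, so $\mathbf{p}$ is not a pseudocodeword. By Lemma \ref{lem:cover}, there are a row $h$ and a bit $i\in h$ with
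\[p_i>\sum_{l\in h\setminus\{i\}}p_l.\]
The sum is nonempty and each of its terms is less than $p_i$, so $h\cap B=\{i\}$. The inequality now reads $2d>2(w(h)-1)$, that is, $w(h)\leq d$. For the last claim, a word $f$ of weight one would give a row of weight one on taking $B=f$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that the code $C$ has a cycle-free representation, and let $H$ be a representation of $C$ with no row of weight one. Then $H$ is geometrically perfect if and only if some of its rows (possibly all) form a cycle-free representation of $C$.
\end{theorem}

\begin{proof}
Suppose that some rows of $H$ form a cycle-free representation $F$. In a validly labeled $m$-cover of $T(H)$, delete the copies of the other check nodes. What remains covers the forest $T(F)$, so it consists of $m$ disjoint copies of $T(F)$. Each of these carries a codeword of $C$, and the pseudocodeword is their sum.

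Conversely, let $H$ be geometrically perfect. Discarding redundant rows from a cycle-free representation gives a cycle-free basis $F$ of $C^\perp$. We show that any row $f$ of $F$ can be replaced by a row of $H$ so that $F$ remains a cycle-free basis. Doing this to each row in turn proves the theorem.

Let $D$ be the span of the other rows of $F$, and delete the check node $f$ from $T(F)$. The $w(f)$ bits of $f$ fall into different components, whose sets of bits we call \textit{branches}. Thus $f$ meets each branch once. Every other row lies inside or outside a given branch $B$, so $g\in D$ implies $g\cap B\in D$. As $C^\perp$ has no word of weight one by Lemma \ref{lem:row},
\begin{equation}\label{eq:once}
\textrm{no word of $D$ meets a branch once.}
\end{equation}

By Lemma \ref{lem:row}, some row $h$ of $H$ with $w(h)\leq w(f)$ meets a branch once. Then $h\notin D$ by \eqref{eq:once}, so $f+h\in D$, and replacing $f$ by $h$ gives a basis again. If $h$ missed a branch, then $f+h$ would meet that branch once, contrary to \eqref{eq:once}. So $h$ meets all $w(f)$ branches, and since $w(h)\leq w(f)$, it consists of one bit from each. The new check node therefore joins different components and creates no cycle.
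\end{proof}

Theorem \ref{th:main} includes the setting of \cite{K}, in which $C$ has a cycle-free representation $H'$ with no row of weight one. Indeed, $H'$ is geometrically perfect, so Lemma \ref{lem:row} applied to $H'$ shows that no representation of $C$ has such a row.

Rows of weight one are easily removed. As long as $H$ has a row $\{i\}$, delete this row and column $i$. Call the matrix that is finally left $H^*$.

\begin{corollary}\label{cor:all}
Let $H$ be any representation of a code that has a cycle-free representation. Then $H$ is geometrically perfect if and only if some of the rows of $H^*$ form a cycle-free representation of the null space of $H^*$.
\end{corollary}

\begin{proof}
A row $\{i\}$ forces every copy of bit $i$ to be labeled 0, and these copies then have no effect on the other checks. Hence one deletion merely drops a zero coordinate from all codewords and pseudocodewords, and does not change whether the matrix is geometrically perfect. The shorter code still has a cycle-free representation, obtained by deleting column $i$ from the old one. Now apply Theorem \ref{th:main} to $H^*$.
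\end{proof}

\section{Examples}

The first example carries out the exchange and shows why the rows are treated one at a time. The second concerns rows of weight one.

\begin{example}\label{ex:exchange}
The repetition code of length 4 is represented by
\[F=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\end{pmatrix}
\quad\textrm{and}\quad
H=\begin{pmatrix}1&0&1&0\\1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix},\]
and $F$ is cycle-free. The row $\{1,2\}$ of $F$ has branches $\{1\}$ and $\{2,3,4\}$, and we may exchange it for $\{1,3\}$. In the new tree, the row $\{2,3\}$ has branches $\{2\}$ and $\{1,3,4\}$, so it is exchanged for $\{2,4\}$. We arrive at the cycle-free representation $\{1,3\},\{2,4\},\{3,4\}$ inside $H$.

In \cite{K}, each row of $F$ that is missing from $H$ is assigned a row of $H$ of the same weight whose expansion in the rows of $F$ involves it. The assigned rows and the shared rows are then taken to form a cycle-free representation. Here that rule permits $\{1,3\}$ for $\{1,2\}$ and $\{1,4\}$ for $\{2,3\}$. Together with $\{3,4\}$, these rows form a cycle and leave bit 2 unchecked. The choices must therefore be coordinated, and recomputing the branches after each exchange does this.
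\end{example}

\begin{example}\label{ex:one}
Let
\[H_1=\begin{pmatrix}1&0&0&0\\1&1&0&0\\1&1&1&1\end{pmatrix}
\quad\textrm{and}\quad
H_2=\begin{pmatrix}1&1&0\\0&1&1\\1&1&1\end{pmatrix}.\]
Their codes have the cycle-free representations $\{1\},\{2\},\{3,4\}$ and $\{1\},\{2\},\{3\}$, respectively. Both matrices have independent rows and a 4-cycle, so neither contains a cycle-free representation of its code.

Since $H_1^*=(1\;\;1)$, the matrix $H_1$ is geometrically perfect by Corollary \ref{cor:all}. Thus Theorem \ref{th:main} would be false without its condition on row weights. On the other hand, $H_2$ meets the condition and so is not geometrically perfect: it represents the zero code but has the pseudocodeword $(2,2,2)$. This is why $H^*$ is defined by the rows of weight one, and not by puncturing every coordinate on which the code vanishes.
\end{example}

\end{document}
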